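# THE OPTIMAL COST OF COMPARING COUPLED GENERATORS THAT NEARLY AGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generators that share their sampling randomness often return the same response. Luo and Cheng showed that if they disagree with probability $q$, then estimating their independent-output win probability takes generations proportional to $q$ and judgments proportional to $q^2$, up to an iterated logarithm. These rates treat every disagreement as a large one. We introduce the typical size $\Delta\le1$ of a disagreement and determine the optimal costs for all $q$ and $\Delta$, up to universal constants. For arbitrary judges, the factors $q$ and $q^2$ improve to $q\Delta(q+\Delta)$ and $q^2\Delta$. For judges that follow a ranking, the generation factor falls to $q\Delta^2+(q\Delta)^{3/2}$, and the two costs in general cannot be minimized together. We find the whole trade-off curve, including its logarithmic factors.

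## 1 INTRODUCTION

The standard measure of one language model against another is the probability that a judge prefers its response when the two responses are drawn independently. Sharing randomness between the models makes their outputs agree more often, but judging the coupled outputs directly estimates a different quantity (Benz et al., 2026).

Luo & Cheng (2026) recover the correct target by comparing responses across two coupled pairs. Let $q$ be the probability that coupled outputs differ. At error $\varepsilon$ and failure probability $\delta$, their Theorem 2 gives $O((q+\varepsilon)\varepsilon^{-2}L)$ generation calls and $O(q(q+\varepsilon)\varepsilon^{-2}L)$ judgments, where $L$ has order $\log(\log(1/\varepsilon)/\delta)$. Their Theorem 3 shows that the powers of $q$ are optimal in the worst case.

The parameter $q$ does not distinguish a changed synonym from a changed answer. It can also be large for similar generators: it exceeds $0.7$ in the quantization and narrative experiments of Luo and Cheng. We therefore measure how far a disagreement moves a response in its comparisons with other responses. The root mean square of this displacement over disagreements is $\Delta$.

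We give two procedures. The first accepts any judge, needs no knowledge of the instance, and lowers both rates by a factor of order at least $1/\Delta$ at high precision. It also removes the iterated logarithm. The second applies when the judge follows a ranking. It collects several disagreements at one prompt and sorts a random part of them. The number collected controls an exchange of generations for judgments.

Matching lower bounds show that both procedures are optimal among adaptive algorithms. In particular, the exchange is unavoidable: minimizing one resource can force the other above its own minimum by a polynomial factor. This conflict is invisible when instances are classified by $q$ alone.

## 2 DISPLACEMENT

We use the model of Luo & Cheng (2026). Prompts $X$ are drawn from a fixed distribution. A *call* at prompt $x$ returns a pair $(A,B)$ with marginals $P_x,Q_x$, independently of other calls. A *judgment* evaluates a comparator $h_x(y,y')\in[0,1]$ that satisfies $h_x(y,y')+h_x(y',y)=1$. The target is

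$$W=\mathbb E_X\iint h_X(y,y')\,dP_X(y)\,dQ_X(y').$$

The comparator is a *strict ranking* if each prompt has an injective real quality function and the response of higher quality scores one.

An algorithm may draw prompts freely, revisit them, and compare any two responses at a prompt, whether or not it generated them. It makes $G$ calls and $J$ judgments. It is *accurate* if $\mathbb P(|\widehat W-W|>\varepsilon)\le\delta$. Throughout, $0<\varepsilon,\delta\le1/4$, the constants $c,C$ and all implied constants are universal, and

$$\Lambda=\varepsilon^{-2}\log(1/\delta).$$

### 2.1 The size of a mismatch

For a pair $(A,B)$ at prompt $x$, define its *contrast* and *displacement* by

$$K(y)=h_x(A,y)-h_x(B,y),\qquad d=\int|K(y)|\,dQ_x(y)\in[0,1]. \tag{1}$$

Under a ranking, $d$ is the distance between the percentile ranks of $A$ and $B$ in the distribution $Q_x$. It vanishes on a match. Averaging over prompts and pairs, put

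$$q=\mathbb P(A\ne B),\qquad \rho=\mathbb Ed,\qquad s=\mathbb Ed^2=q\Delta^2 .$$

By Cauchy–Schwarz, $s\le\rho\le q\Delta\le q$.

In minimax statements, $q,\Delta\in(0,1]$ serve as upper bounds. The class $\mathcal A(q,\Delta)$ contains all instances with $\mathbb P(A\ne B)\le q$ and $\mathbb Ed^2\le q\Delta^2$. Its subclass of strict rankings is $\mathcal R(q,\Delta)$. The choice $\Delta=1$ restricts only the mismatch probability. A finite budget $(g,j)$ is *feasible* for a class if one algorithm is accurate, with $\mathbb EG\le g$ and $\mathbb EJ\le j$, on every instance of the class.

### 2.2 A score with several references

A *reference* is the second response of a fresh call at the current prompt. To form a block, draw a prompt and one pair. If the pair matches, set $Y_b=0$. Otherwise draw references $R_1,\dots,R_b$ and set $Y_b=b^{-1}\sum_iK(R_i)$. Up to centering, $Y_1$ is the lazy reference score of Luo and Cheng.

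**Lemma 1** (Cost and concentration). *A block uses $1+qb$ calls and at most $2qb$ judgments in expectation, and*

$$\mathbb EY_b=W-\tfrac12,\qquad \mathbb EY_b^2\le s+\rho/b .$$

*Proof.* References are drawn with probability $q$. Given the prompt, $B$ and $R_i$ are iid, so $\mathbb Eh_X(B,R_i)=1/2$. Also $\mathbb Eh_X(A,R_i)=W$. Given the prompt and the pair, the second moment is at most $(\int K\,dQ_x)^2+b^{-1}\int K^2dQ_x\le d^2+d/b$. □

## 3 ADAPTIVE EVALUATION AND RESOURCE COMPLEXITY

### 3.1 Arbitrary comparators

Lemma 1 suggests using about $\rho/s$ references. A pilot sample estimates this ratio, and a median of means combines the resulting scores.

**Theorem 2** (Accuracy and expected cost). *There is an algorithm, given only $\varepsilon$ and $\delta$, that is accurate on every instance and satisfies*

$$\mathbb EG\le C(s+q\rho+\varepsilon)\Lambda,\qquad \mathbb EJ\le Cq(\rho+\varepsilon)\Lambda. \tag{2}$$

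Since $s\le\rho\le q$, this implies the mismatch bounds of Luo and Cheng with $\log(1/\delta)$ in place of $L$. On $\mathcal A(q,\Delta)$, the leading terms of (2) are at most constant multiples of

$$g_0=q\Delta(q+\Delta)\Lambda,\qquad j_0=q^2\Delta\Lambda. \tag{3}$$

Appendix A contains the proof.

### 3.2 Strict rankings

A ranking permits two further savings. A reference can be located among many pairs by binary search. In addition, the quality intervals spanned by different pairs rarely overlap, so those pairs can share references with little added variance.

Let $\psi(a)=\log(1+a)/a$. Define the curve

$$g(a)=a\,q\Delta^2\Lambda,\qquad j(a)=\psi(a)\,q^2\Delta\Lambda,\qquad a_-\le a\le a_+, \tag{4}$$

with endpoints

$$a_-=\sqrt{\max\{1,q/\Delta\}},\qquad a_+=\min\Big\{a_-^2,\ \sqrt{\log(e/\Delta)/\Delta}\Big\}.$$

We have $1\le a_-\le a_+\le1/\Delta$. If $\Delta\ge q$, the curve is a single point of the same order as (3).

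For $\Delta<q$, fix $a\in[a_-,a_+]$ and set

$$\kappa=\lceil a^2\Delta\rceil,\qquad k=\lceil a/\kappa\rceil,\qquad n=\kappa k,\qquad b=\lceil 1/(a\Delta)\rceil .$$

The *sorted score* of a block is obtained as follows.

1. Draw a prompt and one pair. If the pair matches, return $Y=0$.
2. Otherwise, make calls at this prompt until $n$ new mismatched pairs $(A_i,B_i)$ have appeared. Let $K_i$ be their contrasts.
3. Count the number $V$ of further calls needed to see two more mismatches. Put $t=\min\{b+V,\lceil1/\Delta\rceil\}$ and draw $\kappa t$ fresh references.
4. Divide the $n$ pairs into $\kappa$ groups of size $k$, consecutive in the quality of $B_i$, with ties broken by index. Choose one group $S$ uniformly and return

$$Y=\frac1{k\kappa t}\sum_{i\in S}\sum_{l=1}^{\kappa t}K_i(R_l). \tag{5}$$

Step 3 supplies more references at prompts where mismatches are rare. In Step 4, only the chosen group needs to be identified and sorted.

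**Theorem 3** (Attainable budgets). *Let $\varepsilon\le q\Delta$.*

*(a) The budget $(Cg_0,Cj_0)$ is feasible for $\mathcal A(q,\Delta)$.*

*(b) For every $a\in[a_-,a_+]$, the budget $(Cg(a),Cj(a))$ is feasible for $\mathcal R(q,\Delta)$.*

*(c) There is an algorithm, given only $\varepsilon$, $\delta$ and a value $a_0\in[1,\infty]$, that is accurate on all strict rankings. If the true parameters satisfy $\varepsilon\le q\Delta^2$, its expected costs are $O(g(a))$ and $O(j(a))$, where $a$ is the point of $[a_-,a_+]$ nearest to $a_0$.*

In part (c), $a_0=1$ minimizes generation and $a_0=\infty$ minimizes judgment. Appendix A proves part (a), and Appendix B proves the rest.

### 3.3 Generation and judgment lower bounds

None of these budgets can be improved by more than a constant factor.

**Theorem 4** (Matching lower bounds). *Let $q,\Delta\in(0,1]$ and $\delta\le1/16$.*

*(a) If $\varepsilon\le q\Delta/256$ and $(g,j)$ is feasible for $\mathcal A(q,\Delta)$, then $g\ge cg_0$ and $j\ge cj_0$.*

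*(b) If $\varepsilon\le q\Delta/256$ and $(g,j)$ is feasible for $\mathcal R(q,\Delta)$, then some $a\in[a_-,a_+]$ satisfies both $g\ge c\,g(a)$ and $j\ge c\,j(a)$.*

*(c) Let $\varepsilon\le q/256$. If an algorithm is accurate on all instances and has expected costs at most $(g,j)$ on $\mathcal A(q,\Delta)$, then $g\ge c(g_0+\varepsilon\Lambda)$ and $j\ge c(j_0+q\varepsilon\Lambda)$.*

Part (c) matches every term of Theorem 2 on these classes. Parts (a) and (b) cover the nontrivial range of $\varepsilon$ up to a constant factor, because $|W-1/2|\le q\Delta$ throughout the class. The theorem concerns worst-case budgets. Unlike Theorem 3 of Luo and Cheng, it does not single out one instance that is hard for both resources.

The construction hides one bit at each prompt. Responses fall into about $1/\Delta$ narrow quality bands, and a mismatch stays within its band. The bit becomes visible only when a mismatched response is compared with a matched response from the same band. A birthday argument bounds the calls needed to create such a coincidence. Counting the information revealed about band positions bounds the judgments needed to find it. Appendix C gives the details.

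## 4 COMPARING EVALUATION COSTS

**Crossed comparison.** The score of Luo and Cheng is $T=\frac12+\frac12[K_1(B_2)+K_2(B_1)]$, so $\operatorname{Var}T\le\rho\le q\Delta$. The variance form of their stopping bound therefore yields the factors $q\Delta$ and $q^2\Delta$.

This variance estimate is sharp on $\mathcal R(q,\Delta)$. In the ranking family of Appendix C with all hidden bits equal to one, $\mathbb P(T=1)\ge q\Delta/8$ and $\mathbb P(T=1/2)\ge1/4$. The variance can be smaller on individual instances, so Table 1 compares worst cases over a class.

Table 1: Orders of (calls, judgments) at high precision, divided by $\Lambda$. Here $\lambda=\log(e/\Delta)$. The first two rows omit the iterated logarithm.

| Bound | $q=1$ | $\Delta=q^2$ |
|---|---|---|
| Luo–Cheng, in terms of $q$ | $(1,\ 1)$ | $(q,\ q^2)$ |
| Luo–Cheng, in terms of variance | $(\Delta,\ \Delta)$ | $(q^3,\ q^4)$ |
| Optimal, arbitrary comparator | $(\Delta,\ \Delta)$ | $(q^4,\ q^4)$ |
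| Ranking, fewest calls | $(\Delta^{3/2},\ \Delta^{3/2}\lambda)$ | $(q^{9/2},\ q^{9/2}\lambda)$ |
| Ranking, fewest judgments | $(\Delta^{3/2}\sqrt\lambda,\ \Delta^{3/2}\sqrt\lambda)$ | $(q^4,\ q^5\lambda)$ |

**Resource trade-offs.** Transitivity lowers the optimal costs by an unbounded factor exactly when $q/\Delta\to\infty$. It then also separates the two objectives. For $\Delta=q^2$, an algorithm with the optimal order of calls needs $\Omega(q^{-1/2})$ times the optimal number of judgments.

If calls and judgments have positive prices $c_G$ and $c_J$, Theorems 3 and 4 show that the minimax expected expense on $\mathcal R(q,\Delta)$ has order

$$\min_{a_-\le a\le a_+}\big[c_G\,g(a)+c_J\,j(a)\big].$$

## 5 RELATED WORK

**Coupled evaluation.** Benz et al. (2026) study evaluation with shared token-level noise. The two-resource problem, the reference identity behind Lemma 1, and the rates in $q$ are due to Luo & Cheng (2026). They also consider larger coupled groups, and observe empirically that scores concentrate on mismatches and that the best group size depends on prices. Our contribution is the optimal dependence on displacement and the trade-off curve. Zhang et al. (2026) avoid scoring identical responses whose coefficients cancel, for scalar scores on a fixed response bank.

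**Nested sampling and pairwise statistics.** Dickmann & Schweizer (2014) use inner replications to compare two similar stopping rules, much as $Y_b$ does for generators. Our variance calculations follow the theory of complete and incomplete U-statistics (Hoeffding, 1948; Blom, 1976). The count $V$ is inverse binomial sampling (Haldane, 1945). Pilot estimation (Dagum et al., 2000) and median amplification (Jerrum et al., 1986) are standard, and they account for the removal of the iterated logarithm.

**Collisions and lower bounds.** Sorting one list and searching it with another is the usual way to find a common value by comparisons (see Buhrman et al., 2000). Keeping one random group resembles the use of distinguished points in collision search (van Oorschot & Wiener, 1999). Viewing a comparison of random keys bit by bit appears in Fill & Janson (2004). Lee & Valiant (2019) bound information per unit of cost when estimating a population of coins, and we argue in that spirit for prompts. Like Luo and Cheng, we use augmented transcripts and adaptive change of measure (Kaufmann et al., 2016).

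## 6 CONCLUSION

The frequency and size of disagreements together determine the minimax cost of comparing coupled generators. Arbitrary comparators have one optimal budget, while rankings have a curve of them. Our results concern expected costs, and we have not optimized constants or run experiments. For rankings with unknown parameters, the optimal cost when $\varepsilon>q\Delta^2$ remains open.

## A GUARANTEES FOR ARBITRARY COMPARATORS

**Aggregation.** Suppose iid scores have mean $W-1/2$ and second moment at most $v$, where $v\ge\varepsilon^2$. Form $\lceil8\log(2/\delta)\rceil$ averages of $\lceil4v/\varepsilon^2\rceil$ scores each, and return $1/2$ plus their median.

By Chebyshev's inequality, each average errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta/2$. We call this *aggregation at level $v$*. It uses $O(v\Lambda)$ blocks.

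**Known parameters.** Take $b=\lceil1/\Delta\rceil$ and $v=2q\Delta^2$. Lemma 1 gives accuracy, with $O(v(1+q/\Delta)\Lambda)$ calls and $O(vq\Lambda/\Delta)$ judgments. This proves Theorem 3(a).

**The pilot.** Draw $n_0=\lceil8\varepsilon^{-1}\log(4/\delta)\rceil$ blocks with $b=2$. In each, record

$$\mathbf 1\{A\ne B\}\ \ge\ |K(R_1)|\ \ge\ |K(R_1)K(R_2)|,$$

with all three equal to zero on a match. Their means are $q,\rho,s$. For each such mean $\mu$, let $\hat\mu$ be the sample average and put $\bar\mu=\min\{1,2\hat\mu+\varepsilon\}$. Then $\varepsilon\le\bar s\le\bar\rho\le\bar q$. Linearity and the multiplicative Chernoff bound give

$$\mathbb E\bar\mu\le2\mu+\varepsilon,\qquad \mathbb P(\bar\mu<\mu)\le\mathbf 1\{\mu>\varepsilon\}\,e^{-n_0\mu/8}\le\delta/4. \tag{6}$$

The pilot uses $O(\varepsilon\Lambda)$ calls and $O(q\varepsilon\Lambda)$ expected judgments.

**Proof of Theorem 2.** After the pilot, take $b=\lceil\bar\rho/\bar s\rceil\le2\bar\rho/\bar s$ and aggregate fresh scores $Y_b$ at level $2\bar s$. With probability at least $1-\delta/2$, both $\bar s\ge s$ and $\bar\rho\ge\rho$. In that case $s+\rho/b\le2\bar s$, so the algorithm is accurate.

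For every pilot outcome, Lemma 1 bounds the conditional expected costs by $O((\bar s+q\bar\rho)\Lambda)$ and $O(q\bar\rho\Lambda)$. Taking expectations with (6) and adding the pilot cost gives (2). □

## B GUARANTEE FOR THE SORTED SCORE

**Overlap of two pairs.** The variance bound rests on the following inequality.

**Lemma 5.** *Under a strict ranking, two independent pairs at a fixed prompt satisfy $\mathbb E\int|K_1K_2|\,dQ\le20\,\mathbb Ed_1^2$.*

*Proof.* Put $F(y)=\int h(y,z)\,dQ(z)$, which is nondecreasing in quality. The contrast $K_i$ has constant sign and is supported on responses weakly between $A_i$ and $B_i$. Hence $d_i=|F(A_i)-F(B_i)|$, and $K_i(z)\ne0$ implies $|F(z)-F(B_i)|\le d_i$. It follows that

$$\int|K_1K_2|\,dQ\le\min(d_1,d_2)\,\mathbf 1\{|F(B_1)-F(B_2)|\le d_1+d_2\}.$$

By symmetry, the expectation is at most $2\,\mathbb E[d_1\mathbf 1\{|F(B_2)-F(B_1)|\le2d_1\}]$.

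Fix the first pair, with $A_1\ne B_1$. Let $U$ contain the responses $y$ strictly above $B_1$ with $F(y)-F(B_1)\le2d_1$. For $y\in U$, the function $h(y,\cdot)-h(B_1,\cdot)$ is nonnegative and equals $h(y,\cdot)$ on $U$. Thus $\int_Uh(y,z)\,dQ(z)\le2d_1$. Integrating over $y\in U$ and using antisymmetry gives $Q(U)^2/2\le2d_1Q(U)$, so $Q(U)\le4d_1$.

The corresponding set below $B_1$ obeys the same bound. Finally, $|K_1(B_1)|=1/2$ gives $Q(\{B_1\})\le2d_1$. Since $B_2\sim Q$, the indicator has conditional expectation at most $10d_1$. □

**Parameters.** When $\Delta\ge q$, Theorem 3(b) follows from part (a). Assume $\Delta<q$ and put $w=q/(a\Delta)$. The range of $a$ gives

$$1\le w\le a,\quad a\le n\le3a,\quad k\le b\le\lceil1/\Delta\rceil,\quad qb\le2w,\quad qa\le\kappa w\le2a. \tag{7}$$

Moreover, $\kappa=O(\log(1+a))$. Indeed, either $\kappa=1$, or $1/\Delta<a^2$ and $a^2\Delta\le\log(e/\Delta)\le1+2\log a$.

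**Mean and second moment.** Let $Z$ indicate a mismatch in Step 1. At prompt $x$, let $q_x$ be the mismatch probability, and let $\rho_x,s_x$ be the means of $d,d^2$ given a mismatch. Conditional on $x$ and $Z=1$, the $n$ pairs are iid from the mismatch law and independent of $V$. Each index lies in $S$ with probability $1/\kappa$, whatever the pairs are. Hence $\mathbb EY=\mathbb EY_1=W-1/2$.

Put $f_S=k^{-1}\sum_{i\in S}K_i$. Averaging over the references bounds the conditional second moment of $Y$ by

$$\Big(\int f_S\,dQ_x\Big)^2+\frac1{\kappa t}\int f_S^2\,dQ_x .$$

Now average over $S$. Cauchy–Schwarz handles the first term. For the second, a sum of squares of nonnegative group totals is at most the square of their sum. The resulting bound is

$$\frac1n\sum_{i=1}^nd_i^2+\frac1{tn^2}\int\Big(\sum_{i=1}^n|K_i|\Big)^2dQ_x .$$

Let $\Gamma_x$ be the mean of $\int|K_1K_2|\,dQ_x$ for two independent mismatched pairs. Then $\Gamma_x\le\rho_x$, and Lemma 5 gives $\Gamma_x\le20s_x/q_x$. The negative binomial count satisfies $\mathbb EV=2/q_x$ and $\mathbb E(V-1)^{-1}=q_x$. Therefore $\mathbb E[1/t]\le\min\{1/b,\ q_x+\Delta\}$. Since $bn\ge1/\Delta$,

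$$\mathbb E[Y^2\mid x,Z=1]\le s_x+\frac{\rho_x}{bn}+(q_x+\Delta)\Gamma_x\le21s_x+2\Delta\rho_x .$$

Multiplying by $q_x$ and averaging over prompts gives

$$\mathbb EY^2\le23q\Delta^2. \tag{8}$$

**Calls.** Waiting for $n+2$ mismatches costs $(n+2)/q_x$ calls on average and happens with probability $q_x$. In the same way, $\mathbb E[Zt]\le qb+2\le4w$. By (7), a block uses at most $n+3+4\kappa w=O(a)$ expected calls.

**Judgments.** An order statistic of $n$ items can be found with $O(n)$ comparisons (Blum et al., 1973), so $S$ can be identified at that cost. Sort the $A_i$ and the $B_i$ of this group separately. These steps occur only if $Z=1$, and their expected cost is

$$O(qn+qk\log(1+k))=O(qa+w\log(1+a)).$$

Compare each reference $R$ with the lowest and highest $B_i$ in $S$. There are two cases.

- If $R$ lies strictly between them, binary searches in the two sorted lists determine all $K_i(R)$ for $i\in S$. At most one group has this property for a given $R$, so this case has probability at most $1/\kappa$.
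- Otherwise, suppose $R$ is weakly above every $B_i$ in $S$, the opposite case being symmetric. All values $h(B_i,R)$ are then known. Scan the $A_i$ downward until one is strictly below $R$ or the list ends. Each pair passed has $A_i$ weakly above $R$ and $A_i\ne B_i$, so $K_i(R)\ge1/2$. The scan costs at most $1+2\sum_{i\in S}|K_i(R)|$.

The constant costs per reference total $O(\kappa w)$ in expectation. The binary searches total $O(w\log(1+a))$. Since $t\le\lceil1/\Delta\rceil$, the remaining scan cost has expectation at most

$$2\kappa k\lceil1/\Delta\rceil\,\mathbb E[q_X\rho_X]\le4nq .$$

By (7) and the bound on $\kappa$, a block uses $O(w\log(1+a))=O(q\psi(a)/\Delta)$ expected judgments. Aggregation at the level in (8) takes $O(q\Delta^2\Lambda)$ blocks, which proves Theorem 3(b). □

**Unknown parameters.** Run the pilot and put $\bar\Delta=\sqrt{\bar s/\bar q}\le1$, so that $\bar q\bar\Delta\ge\varepsilon$. Apply part (b) with parameters $(\bar q,\bar\Delta)$ and the admissible value of $a$ nearest to $a_0$. By (6), the instance lies in $\mathcal R(\bar q,\bar\Delta)$ with probability at least $1-\delta/2$. This gives accuracy.

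Suppose $s\ge\varepsilon$, and let $M=\max\{\bar q/q,\ q/\bar q,\ \bar s/s,\ s/\bar s\}$. The block cost bounds use the instance only through $\mathbb P(A\ne B)$ and $\mathbb Ed$, and are linear in them. These quantities exceed $\bar q$ and $\bar q\bar\Delta$ by a factor of at most $M$.

Replacing the true parameters by the estimates changes $a_-$, $a_+$, the selected $a$, $q\Delta^2$ and $q^2\Delta$ by factors of at most $M^2$. The same holds for $\psi(a)$, because $\psi$ decreases and $a\psi(a)$ increases. The conditional costs are therefore $O(M^5g(a))$ and $O(M^5j(a))$.

For $\mu\in\{q,s\}$ we have $\mu\ge\varepsilon$ and $n_0\mu\ge1$. Using (6) for the second inequality,

$$\mathbb Ee^{\hat\mu/\mu}\le\exp\{n_0\mu(e^{1/(n_0\mu)}-1)\}\le e^2,\qquad \mathbb E(\mu/\bar\mu)^5\le1+(\mu/\varepsilon)^5e^{-\mu/\varepsilon}.$$

Hence $\mathbb EM^5=O(1)$. The pilot cost is absorbed because $\varepsilon\le q\Delta^2$ and $\psi(a)\ge\Delta\log2$. This proves Theorem 3(c). □

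## C JOINT LOWER BOUNDS

**The families of instances.** Put $u=q/2$, and let $m=2^\ell$ be the power of two in $[2/\Delta,4/\Delta)$. An *address* is a string in $\{0,1\}^\ell$. Given a power of two $r\le m$, an address is *special* if all its bits after the first $\log_2r$ are zero.

Let $n$ now denote a large integer. Prompts are uniform on $\{1,\dots,n\}$, and prompt $x$ carries a bit $\theta_x$. At each prompt, every address has $n$ *single sites*, each holding one response. Every special address also has $n$ *double sites*, each holding an $A$-response and a $B$-response.

With probability $1-u$, a call picks a uniform single site and returns its response twice. Otherwise it returns the two responses of a uniform double site. The responses at a prompt, at most $3mn$ in number, receive distinct names from $\{1,\dots,n^2\}$. Unused names are *dummies* and are never generated.

We use two comparators.

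- *Ranking family.* Let $r$ be the least power of two that is at least $\max\{2,qm\}$. Then $r\le m$ and $a_-^2\le r\le8a_-^2$. Order responses lexicographically by address, with dummies lowest. Within an address, the increasing order is $B$-responses, singles, $A$-responses if $\theta_x=1$. It is $B$-responses, $A$-responses, singles if $\theta_x=0$. Names break all remaining ties.
- *Tie family.* Let $r=1$. For a single response $y$ at the special address and any double site $(A,B)$, set $h_x(A,y)=\theta_x$ and $h_x(B,y)=0$. Reversed comparisons follow by antisymmetry, and all other values are $1/2$.

In the ranking family, $d\le(1-u)/m+u/r\le3/(2m)\le\Delta$. In the tie family, $d\le1/m$. The families therefore lie in $\mathcal R(q,\Delta)$ and $\mathcal A(q,\Delta)$, respectively. By Lemma 1, both have

$$W=w_*+\frac\gamma n\sum_x\theta_x,\qquad \gamma=\frac{u(1-u)}m\ge\frac{q\Delta}{16}, \tag{9}$$

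where $w_*=1/2+u^2/(2r)$ in the first family and $w_*=1/2$ in the second.

For parts (a) and (b), set $\eta=4\varepsilon/\gamma\le1/4$. Under the prior $\Pi_0$, the bits $\theta_x$ are iid Bernoulli$(1/2)$. Under $\Pi_1$, they are iid Bernoulli$(1/2+\eta)$. Under both priors, names are assigned by independent uniform injections.

**Reduction to fresh sites.** Fix an accurate algorithm with budget $(g,j)$, and halt it if it attempts more than $\tau=\lceil(g+j)/\delta\rceil$ calls and judgments in total. By Markov's inequality, this happens with probability at most $\delta$. All limits below are as $n\to\infty$.

Consider an ideal experiment in which each call creates a new site. The site is double with probability $u$. Its address is independent and uniform among those allowed for its type. Its names are uniform among the names not yet mentioned at that prompt. Any name not returned by a call behaves as a dummy.

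The real and ideal runs can be coupled to agree until a real call repeats a site or a judgment hits an ungenerated name that is not a dummy. Each operation causes this with probability at most $\tau/n+6mn/(n^2-2\tau)$. The runs thus agree with probability $1-o(1)$, and we work in the ideal experiment from now on. Its costs $G_x,J_x$ at prompt $x$ satisfy

$$\sum_x\mathbb EG_x\le g+o(1),\qquad\sum_x\mathbb EJ_x\le j+o(1). \tag{10}$$

**Many prompts must be exposed.** A prompt is *exposed* when a response from a double site is compared with a single response of the same address. No earlier reply at that prompt depends on $\theta_x$. Let $\pi_x$ be the probability of exposure. This probability and all expectations below refer to $\Pi_0$.

By (9), $W$ concentrates under the two priors at values $4\varepsilon$ apart. Consider the event that the halted algorithm outputs an estimate below their midpoint. For large $n$, it has probability at least $1-3\delta$ under $\Pi_0$ and at most $3\delta$ under $\Pi_1$.

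Augment the transcript with the algorithm's random seed, the addresses of generated sites, and each $\theta_x$ at the moment of exposure. Only these last items have different conditional laws under the two priors. Writing $\operatorname{kl}$ for Bernoulli relative entropy, the chain rule and data processing give

$$\operatorname{kl}(\tfrac12,\tfrac12+\eta)\sum_x\pi_x\ \ge\ \operatorname{kl}(1-3\delta,3\delta)\ \ge\ \tfrac14\log(1/\delta). \tag{11}$$

The last step uses $1-6\delta\ge5/8$ and $(1-3\delta)/(3\delta)\ge\delta^{-1/2}$. Since $\operatorname{kl}(\frac12,\frac12+\eta)\le3\eta^2$, we obtain

$$\sum_x\pi_x\ge cN,\qquad N=q^2\Delta^2\Lambda. \tag{12}$$

**Proof of parts (a) and (c).** In the tie family, exposure requires generating a double site. It also requires generating and comparing a single site with the special address. A single site's address is still uniform when that site first enters a comparison. Therefore

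$$\pi_x\le\min\{u\,\mathbb EG_x,\ \mathbb EG_x/m,\ 2\,\mathbb EJ_x/m\}. \tag{13}$$

With (10) and (12), this gives $g\ge cN(1/q+1/\Delta)=cg_0$ and $j\ge cN/\Delta=cj_0$.

For part (c), build the tie family with $m=2$, so that $\eta=4\varepsilon/\gamma\le64\varepsilon/q\le1/4$. Replace the priors by Bernoulli$(0)$ and Bernoulli$(\eta)$. Instances under the first prior have $d=0$ and belong to every $\mathcal A(q,\Delta)$. The argument for (11) needs the cost bounds only under that prior.

Since $\operatorname{kl}(0,\eta)\le2\eta$, we get $\sum_x\pi_x\ge cq\varepsilon\Lambda$. Then (13) yields $g\ge c\varepsilon\Lambda$ and $j\ge cq\varepsilon\Lambda$. If $\varepsilon>q\Delta/256$, these terms dominate $g_0$ and $j_0$ up to constants. Otherwise part (a) supplies the remaining terms. □

**The cost of exposure under a ranking.**

**Lemma 6.** *In the ranking family, for every prompt $x$ and every integer $1\le t\le\log_2r$,*

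$$\pi_x\le\frac{5q}{\sqrt r}\,\mathbb EG_x, \tag{14}$$

$$\pi_x\le\frac{4r}{m\log_2r}\,\mathbb EJ_x, \tag{15}$$

$$\pi_x\le\frac{38}{4^t}\min\{q\,\mathbb EG_x,\ 2\,\mathbb EJ_x\}+\frac{8\cdot4^t}{tm}\,\mathbb EJ_x. \tag{16}$$

*Proof.* If $r=2$, then (14) follows from $\pi_x\le u\,\mathbb EG_x$. Otherwise $r<2qm$, and a call yields a special address with probability at most $u+r/m\le5q/2$. Given that it does, the address is uniform among the $r$ special ones.

Exposure requires a repeated special address. By Markov's inequality, more than $\sqrt r$ special calls occur with probability at most $(5q/2)\mathbb EG_x/\sqrt r$. Each of the first $\lfloor\sqrt r\rfloor$ special calls repeats an address with conditional probability at most $1/\sqrt r$. The expected number of such repetitions obeys the same bound, and (14) follows.

For the other two inequalities, assign addresses to double sites from an iid list $z=(z_1,z_2,\dots)$, in the order in which the sites first enter comparisons. This does not change the experiment. Condition on the whole list.

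Reveal the addresses of single sites only as needed. When two different sites are compared, inspect their bits from left to right until they differ or end. The reply is determined by these bits, the names, the site types and $\theta_x$. Unrevealed bits therefore remain independent and uniform.

Each inspected position containing a new bit shows a difference with probability $1/2$. A comparison thus reveals at most four new bits in conditional expectation. If $D_t$ counts the single sites with at least $t$ revealed bits, then

$$\mathbb E[D_t\mid z]\le4\,\mathbb E[J_x\mid z]/t. \tag{17}$$

Exposure reveals the entire address of the single site involved, so that site is counted in $D_t$.

Take $t=\log_2r$. When the $t$th bit of a single site is revealed, its address is special with conditional probability $r/m$. A union bound and (17) give (15).

For (16), let $H$ be the number of double sites that enter comparisons at $x$. Then $\mathbb EH\le\min\{q\,\mathbb EG_x,2\,\mathbb EJ_x\}$. Call $z$ *crowded* if some prefix of length $t$ occurs more than $2^{t+1}$ times among its first $4^t$ entries. Each prefix count is binomial with mean $2^t$, so the Chernoff bound gives

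$$\mathbb P(z\text{ crowded})\le2^te^{-2^t/3}\le37\cdot4^{-t}.$$

The run does not use $z$ before its first comparison involving a double site at $x$. Thus $\{H\ge1\}$ is independent of $z$, and

$$\mathbb P(H>4^t)+\mathbb P(H\ge1,\ z\text{ crowded})\le38\cdot4^{-t}\,\mathbb EH .$$

Outside these two events, exposure requires an uncrowded list and a single site counted in $D_t$ whose address lies in $\{z_1,\dots,z_{4^t}\}$. For an uncrowded list, a site has such an address with conditional probability at most $2^{t+1}2^{-(\ell-t)}=2\cdot4^t/m$ at the moment its $t$th bit is revealed. A union bound and (17) complete the proof. □

**Proof of part (b).** Sum Lemma 6 over prompts, apply (10) and (12), and let $n\to\infty$. Inequalities (14) and (15) give

$$qg\ge cNa_-,\qquad j\ge cN\psi(r)/\Delta. \tag{18}$$

For real $a\in[1,r]$, take $t=\lceil\log_4(1+a)\rceil$. Then $1\le t\le\log_2r$ and $a\le4^t\le8a$. Inequality (16) gives a universal constant $C_1$ with

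$$N\le C_1\left[\frac{\min\{qg,j\}}a+\frac{j\Delta}{\psi(a)}\right]. \tag{19}$$

This applies throughout $[a_-,a_+]$, since $a_+\le a_-^2\le r$.

We first show that

$$j\ge cN\psi(a_+)/\Delta. \tag{20}$$

If $a_+=a_-^2$, then $r\le8a_+$, so $\psi(r)\ge\psi(a_+)/8$ and (18) suffices. Otherwise $\Delta a_+^2=\log(e/\Delta)\ge\log(1+a_+)$. This means $1/a_+\le\Delta/\psi(a_+)$, and (19) at $a_+$ gives (20).

Finally, put $a^*=2C_1qg/N$, and let $a$ be the point of $[a_-,a_+]$ nearest to $a^*$. By (18), $a\le\max\{a_-,a^*\}\le Cqg/N$. Hence $g\ge cNa/q=c\,g(a)$.

If $a^*>a_+$, then $a=a_+$, and (20) gives $j\ge c\,j(a)$. Otherwise $a\ge a^*$, so the first term on the right of (19) contributes at most $N/2$. The second term then gives $j\ge N\psi(a)/(2C_1\Delta)=j(a)/(2C_1)$. This proves Theorem 4. □
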